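# Identifiability of a Contingency Table from the Distribution of Its Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Dirichlet posterior with parameter table $\mathbf n$, the mutual information $I$ of two discrete random variables has a distribution $p(I|\mathbf n)$ on an interval. We ask how much of the table can be read off from this one-dimensional distribution. For tables with positive real entries and at least two rows and two columns, we show that it determines the shape and all entries, up to relabeling of rows and columns and transposition. There is exactly one exception: a constant table cannot be told from the same table with one observation added. More generally, the distribution of $I$ determines any finite mixture of such Dirichlet distributions up to symmetrization. Finitely many moments of $I$ suffice on any compact set of tables of a given shape, but the first $k$ moments do not suffice for all tables with $2k+2$ rows and columns.

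## 1 Introduction

The mutual information $I$ condenses the joint probabilities $\pi_{ij}$ of two discrete random variables into one number that measures their dependence. When the $\pi_{ij}$ are learned from a sample under a Dirichlet prior, the posterior is described by a table $\mathbf n$, and $I$ acquires a distribution $p(I|\mathbf n)$. Hutter [Hut01] gave its exact mean and approximated the next three moments; see also [WW95]. Hutter and Zaffalon [HZ05] added incomplete data and a sketch of the two tails.

These works lead from the table to the distribution. We ask for the way back: *can two different data sets produce the same posterior for $I$?* One might expect this to happen often. The level sets of $I$ are large, and the usual Gaussian approximation retains only two numbers, whatever the size of the table.

We determine all such coincidences and find that only the trivial ones occur. The closest results known to us concern linear functionals. For fixed total mass, the law of the mean of a Dirichlet process determines its parameter [LR04], by the explicit transform of [CR90]. There, each category is marked by the value the functional assigns to it. Mutual information treats all cells alike, so we must also recover which entries share a row or a column. Identifiability of Dirichlet mixtures from the law of the whole vector $\pi$ is studied in [NG26]. We know of no earlier uniqueness theorem for $I$, even for $2\times2$ tables.

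Section 2 fixes notation, and Section 3 presents the results ahead of their derivation. Section 4 supplies three independence lemmas. In Section 5 we expand the Laplace transform of $I$ around its maximizers, which are described in [HZ05, AK06]. Sections 6–8 extract the table from this expansion. Section 9 treats moments and the limits of the result.

## 2 The Distribution of $I$ and Its Symmetries

For a vector or table $X$, let $X_+$ be the sum of all entries. If the entries are positive, put
$$\phi(X)=\sum_iX_i\log X_i,\qquad h(X)=\phi(X_+)-\phi(X)\ge0,\qquad X^{\nu-1}=\prod_iX_i^{\nu_i-1}.$$
The vector $X_{\setminus i}$ is $X$ without its $i$-th entry. Integrals over $\{X_+=T\}$ use Lebesgue measure in all coordinates but one. A *g-polynomial* is a finite sum $\sum_\nu c_\nu X^{\nu-1}$ with real coefficients and real $\nu_i>0$.

If an $r\times s$ table $X$ has columns $X^{(j)}$ and vector of row sums $a$, then the mutual information of $\pi=X/X_+$ is given by
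$$X_+\,I(\pi)=h(a)-\sum_jh(X^{(j)}).\tag{1}$$
For a table $\mathbf n$ with positive entries, $p(I|\mathbf n)$ is the distribution of $I(\pi)$ when $\pi$ has density proportional to $\pi^{\mathbf n-1}$ on the simplex. Each $n_{ij}$ is an observed count plus a prior count.

Two tables are *equivalent* if they differ by row permutations, column permutations and possibly transposition. Equivalent tables give the same distribution, so we assume $2\le r\le s$. Let $\mathcal G$ be the group generated by the row and column permutations, together with transposition if $r=s$. A g-polynomial on tables is *symmetric* if it is invariant under $\mathcal G$. To *symmetrize* is to average over $\mathcal G$.

We need two elementary facts. First, for $K>0$,
$$e^{-h(X)}\le C_KX_+^{-K}\qquad\text{if }X_+-\max_iX_i\ge K.\tag{2}$$
Indeed, with $y=\max_iX_i$ we have $h(X)\ge h(y,X_+-y)\ge h(y,K)\ge K\log(1+y/K)$. Second, expanding the logarithm gives, for $y>|U|$,
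$$e^{\phi(y)-\phi(y+U)}=\sum_{p\ge0}g_p(U)\,y^{-U-p}.\tag{3}$$
Here $e^Ug_p(U)$ is a polynomial, $g_0=e^{-U}$, and $g_p(0)=0$ for $p\ge1$. We set $g_p=0$ if $p$ is not a non-negative integer.

## 3 Results for Dirichlet Posteriors

**Theorem 1.** *Let $\mathbf n$ and $\mathbf m$ be tables with positive real entries, each with at least two rows and two columns. Then $p(I|\mathbf n)=p(I|\mathbf m)$ if and only if either*

1. *the tables are equivalent, or*
2. *up to equivalence, one table is constant and the other is obtained from it by adding $1$ to one cell.*

So under the uniform, Jeffreys' or Perks' prior, the posterior of $I$ identifies a non-empty table of counts among all such tables, up to equivalence. In particular, deciding whether two $0/1$ tables have the same posterior is as hard as graph isomorphism.

Theorem 1 follows from a stronger statement, which involves only the upper tail.

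**Theorem 2.** *Fix $r\ge2$. For finitely many $s\ge r$, let $P_s$ be a symmetric g-polynomial on $r\times s$ tables. Suppose that, as $\lambda\to\infty$,*
$$F(\lambda):=\sum_s\int P_s(\pi)\,e^{\lambda(I(\pi)-\log r)}\,d\pi=O(\lambda^{-N})\quad\text{for every }N.$$
*Then each $P_s$ vanishes on its simplex.*

**Corollary.** *Two finite mixtures of Dirichlet distributions on tables of shapes $2\le r\le s$ give the same distribution of $I$ if and only if their symmetrizations agree for every shape.*

To see this, apply Theorem 2 to the symmetrized difference, starting with the largest $r$. Tables with fewer rows have $I\le\log(r-1)$ and contribute exponentially little.

*Proof of Theorem 1.* Suppose the distributions agree. By the Corollary, so do the shapes and the symmetrized densities. Let $O_{\mathbf n}(X)=\sum_{g\in\mathcal G}X^{g\mathbf n}$ and assume $\Delta:=\mathbf n_+-\mathbf m_+\ge0$. By homogeneity,
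$$O_{\mathbf n}=C\,X_+^\Delta\,O_{\mathbf m}\qquad\text{with }C>0.$$
If $\Delta=0$, the tables are equivalent.

Let $\Delta>0$. Set $X_{11}=t$ and fix the other entries with sum $1$. Both $O_{\mathbf n}$ and $O_{\mathbf m}$ continue holomorphically through the upper half-plane to $t=-1$. Hence $(1+t)^\Delta$ is meromorphic there, and $\Delta$ is an integer. All coefficients are positive, so $\mathbf m+\gamma$ is equivalent to $\mathbf n$ for every non-negative integer table $\gamma$ with $\gamma_+=\Delta$. These tables therefore have the same sum of squares. Concentrating $\gamma$ in each cell in turn shows that $\mathbf m$ is constant. Splitting $\gamma$ between two cells then excludes $\Delta\ge2$.

Conversely, adding $1$ to cell $(1,1)$ of a constant table multiplies the density by $rs\,\pi_{11}$, whose symmetrization is $1$. ∎

**Theorem 3.** *(a) For every compact set of positive $r\times s$ tables there is a $k$ such that, within this set, equality of the first $k$ moments of $I$ implies equality of the distributions.*

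*(b) For every $k\ge1$ there are two $0/1$ tables of counts of size $(2k+2)\times(2k+2)$ whose posteriors, under any constant positive prior count, differ but have the same first $k$ moments.*

For example, two samples of size $20$ in a $10\times10$ table can have different posteriors with exactly the same mean, variance, skewness and kurtosis.

## 4 Three Independence Lemmas

For a g-polynomial $Q$ in $d\ge1$ variables and $\theta\in\mathbb R^d$, put
$$J[Q,\theta](T)=\int_{u_+=T}Q(u)\,e^{\phi(u)-\theta\cdot u}\,du,\qquad J_\nu=J[u^{\nu-1},0].$$
By rescaling, this is $T^T$ times a finite sum of terms $T^{\nu_+-1}\times$(entire function). So it is holomorphic for $\operatorname{Re}T>0$. Unless it vanishes identically, it is asymptotic to $cT^{\kappa-1}$ as $T\downarrow0$, with $c\ne0$ and $\kappa>0$.

We call formal series in descending powers of $T$ *power-independent* if their products with all real powers of $T$ are linearly independent.

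**Lemma 1.** *(a) Let $Q\neq0$. If the $\theta_i$ are distinct, or if $\theta=0$ and $Q$ is invariant under all permutations, then $J[Q,\theta]\not\equiv0$.*

*(b) Let the $\theta_i$ be distinct. Let $Q_\mu$ be finitely many g-polynomials, not all zero. Let the functions $B_\mu(T)$ have power-independent asymptotic expansions as $T\to\infty$ along a sequence. Then along this sequence*
$$\Big|\sum_\mu B_\mu(T)\,J[Q_\mu,\theta](T)\Big|=T^T\,e^{-T\min_i\theta_i+O(\log T)}.$$

*Proof.* Both parts are clear for $d=1$. We use induction and may assume $\theta_1=\min_i\theta_i=0$. We have
$$T^{-T}J[Q,\theta](T)=\int_{u_+=T} Q\,e^{-h(u)-\theta\cdot u}\,du.$$
By (2), only the regions $u_i\ge T-K$ matter, up to an error $O(T^{C-K})$ with $C$ independent of $K$. For distinct $\theta_i$, the regions with $i\ne1$ are exponentially small. In the invariant case all regions contribute equally.

In the first region write $u=(T-v_+,v)$. Then
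$$e^{-h(u)}=e^{\phi(v)}(eT)^{-v_+}(1+O(1/T)).$$
The factor $Q(T-v_+,v)$ expands in descending powers of $T$, with g-polynomials in $v$ as coefficients and integrable remainders. Its leading term is $T^bQ_0(v)$, where $Q_0\ne0$ is the coefficient of the highest power of $u_1$. If $Q$ is invariant, so is $Q_0$. The region contributes
$$T^b\Big(\int_0^KJ[Q_0,\theta_{\setminus1}](U)\,(eT)^{-U}dU+O(T^{-\eta})\Big)$$
for some $\eta>0$. By induction and the behavior of $J$ at $0$, this is asymptotic to $c'T^b(\log T)^{-\kappa}$ with $c'\ne0$. Taking $K$ large proves (a).

For (b), use $\sum_\mu B_\mu(T)Q_\mu(T-v_+,v)$ in place of $Q(T-v_+,v)$. Its expansion is nonzero, because by power-independence the terms of lowest degree in $v$ do not cancel. So it has a leading term $T^bQ_0(v)$ with $Q_0\neq0$, and the same computation applies. ∎

Next let $\psi(y)=y\log y+\psi_1(y)$, where $\psi_1$ is analytic near $[0,\infty)$ and $\psi_1(0)=0$. Assume $\psi''>0$ and $\psi(y)/y\ge\mathrm{const}>0$ for large $y$. Put $t_0=\min\psi<0$. Laplace's method defines formal power series $\sigma_\mu$ by
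$$\int_0^\infty y^{\mu-1}e^{-T(\psi(y)-t_0)}dy\sim T^{-1/2}\sigma_\mu(1/T).$$

**Lemma 2.** *The series $\sigma_\mu(1/T)$, $\mu>0$, are power-independent. So are the series $\sigma_\mu(-1/T)$.*

*Proof.* Sort the powers of $T$ modulo $1$ and multiply by a large power. In both cases it remains to exclude a nontrivial relation $\sum c_{\mu j}T^j\sigma_\mu(1/T)=0$ with integers $j>\mu$.

For $t_0<t<0$, let $y_<(t)<y_>(t)$ be the two solutions of $\psi(y)=t$. The function
$$V_\mu(t)=\int_{\psi<t}y^{\mu-1}dy=(y_>^\mu-y_<^\mu)/\mu$$
is, near $t_0$, a convergent series in odd powers of $(t-t_0)^{1/2}$. Its termwise Laplace transform is $T^{-3/2}\sigma_\mu(1/T)$. On such powers, negative ones included, the formal transform is injective and turns $\partial_t$ into multiplication by $T$. Hence $\sum c_{\mu j}\partial_t^jV_\mu=0$ near $t_0$, and by analyticity on all of $(t_0,0)$.

Let $t\uparrow0$. The function $y_>$ is analytic at $0$, while $y:=y_<\to0$. We have $\partial_t=(\log y+1+\psi_1'(y))^{-1}\partial_y$, so repeated differentiation gives
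$$\partial_t^j\,y^\mu\sim C_{\mu j}\,y^{\mu-j}(\log y)^{-j-\iota},\qquad C_{\mu j}\ne0.$$
Here $\iota=0$ for non-integer $\mu$. For integer $\mu$ we have $\iota=1$, since the derivative falls on the logarithm when the power of $y$ is zero. These functions are unbounded, and distinct pairs $(\mu,j)$ give distinct orders of growth. So all $c_{\mu j}$ vanish. ∎

For $\omega>0$, define a linear functional on g-polynomials in $Y\in(0,\infty)^r$ by
$$A_\omega[Y^{m-1}]=\sum_{i=1}^rJ_{m_{\setminus i}}(\omega)\,g_{m_i-\omega}(\omega).\tag{4}$$
It will arise as the residue of a column. Define $A_\omega[Qe^{-\theta\cdot Y}]$ by expanding the exponential, and put
$$M(\theta)=\max_{i\ne l}\,(1-e^{\theta_i})\,e^{-\theta_l}.$$

**Lemma 3.** *If all $\theta_i$ are negative and sufficiently close to $0$, then*
$$\limsup_{\omega\to\infty}\big|A_\omega[Qe^{-\theta\cdot Y}]\big|^{1/\omega}\le M(\theta).$$
*Equality holds if $Q\ne0$ and the $\theta_i$ are distinct.*

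*Proof.* By (3) and (4),
$$A_\omega[Y^{m-1}e^{-\theta\cdot Y}]=\sum_{i:\;m_i-\omega\in\mathbb Z}J[u^{m_{\setminus i}-1},\theta_{\setminus i}](\omega)\;\frac{\omega^{m_i-\omega}}{2\pi\mathrm i}\oint y^{m_i-1}e^{\omega\psi(y)}dy,$$
where $\psi(y)=\phi(y)-\phi(1+y)-\theta_iy$. The contour is a circle about $0$ of radius greater than $1$, on which the integrand is single-valued.

On $(0,\infty)$ the function $\psi$ has its minimum $\log(1-e^{\theta_i})$ at $y_0=1/(e^{-\theta_i}-1)$. Take the circle of radius $y_0$. As $\theta_i\uparrow0$,
$$\operatorname{Re}\psi(y_0e^{\mathrm it})=-\log y_0-1+\cos t+o(1)$$
in $C^2$. So $t=0$ is the unique maximum, and it is nondegenerate. By the saddle point method, the factor multiplying $J$ has the expansion
$$\mathrm{const}\cdot\omega^{-\omega}(1-e^{\theta_i})^\omega\,\omega^{m_i-1/2}\,\sigma_{m_i}(-1/\omega),$$
with a nonzero constant. Since $h\ge0$, the terms with index $i$ are at most
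$$\omega^C\Big((1-e^{\theta_i})\max_{l\ne i}e^{-\theta_l}\Big)^\omega.$$
This proves the inequality.

Now let $-\log2<\theta_1<\dots<\theta_r<0$. Since $t(1-t)$ decreases for $t>\frac12$, only $i=1$ attains $M(\theta)$. Choose a monomial $Y^{m-1}$ of $Q$ and let $\omega\to\infty$ in $m_1+\mathbb Z$. By Lemmas 2 and 1(b), the terms with $i=1$ have a sum of modulus $M(\theta)^\omega e^{O(\log\omega)}$. ∎

## 5 Expansion at the Maximum of $I$

We begin the proof of Theorem 2. Discard those $P_s$ that vanish on their simplex, and suppose that some remain. Denote their monomials by $c_{\mathbf n}\pi^{\mathbf n-1}$. Let $s$ be the largest remaining index and put $P=P_s$.

**Smoothing.** Let $\chi_1$ be a smooth cutoff on the simplex of row sums, equal to $1$ near the center and supported close to it. Since $I\le h(a)$, inserting $\chi_1(a)$ changes $F$ by an exponentially small amount. Then integrate $F(\tau)$ against $\chi(\tau/\lambda)\,d\tau/\tau$, where $0\ne\chi\in C_c^\infty(1,2)$. Substituting $X=\tau\pi$ and using (1), we get
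$$\sum_{\mathbf n}c_{\mathbf n}\big\langle f_{\mathbf n^{(1)}}*f_{\mathbf n^{(2)}}*\cdots,\ \varphi_{\mathbf n,\lambda}\big\rangle=O(\lambda^{-N})\quad\text{for every }N,\tag{5}$$
where
$$f_m(X)=X^{m-1}e^{-h(X)},\qquad\varphi_{\mathbf n,\lambda}(a)=a_+^{-\mathbf n_+}\,\chi(a_+/\lambda)\,\chi_1(a/a_+)\,e^{h(a)-a_+\log r}.$$

Call a family of smooth functions $\varphi_\lambda$ on $[0,\infty)^r$ *admissible* if it is supported in $a_+\le C\lambda$ and $\partial^\gamma\varphi_\lambda=O(\lambda^{-\gamma_+/2})$ for every multi-index $\gamma$. The families in (5) are admissible. This holds because $D(a)=a_+\log r-h(a)$ is smooth, homogeneous and non-negative, so that $|\nabla D|^2\le CD$ on compact subsets of the open orthant.

**One column.** For $z\in\mathbb C^r$, let $Z_z$ be the distribution $\prod_ia_i^{z_i-1}1_{a_i>0}/\Gamma(z_i)$, continued analytically in $z$. It satisfies $Z_z*Z_{z'}=Z_{z+z'}$ and $Z_{-\gamma}=\partial^\gamma\delta$ [Hör90, Ch. III]. The next lemma is a moment expansion in the style of [EK02].

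**Lemma 4.** *Given $m$ and $N$, let $K$ be a sufficiently large integer. On admissible families, $f_m$ agrees up to $O(\lambda^{-N})$ with a finite combination of "point terms" $Z_{-\gamma}$ plus the "tails"*
$$\sum_{i=1}^r\ \sum_{p\le K}\ \sum_{\gamma_+\le K,\ \gamma_i=0}\ \int_0^{(1+\mathrm i)K}q(U)\,Z_{(m_i-p-U)e_i-\gamma}\,dU,$$
*where the path is straight and*
$$q(U)=\frac{(-1)^{\gamma_+}}{\gamma!}\,J_{(m+\gamma)_{\setminus i}}(U)\,g_p(U)\,\Gamma(m_i-p-U).\tag{6}$$

*Proof.* By Taylor's theorem, a measure with finite absolute moments up to order $2N$ equals a combination of point terms up to $O(\lambda^{-N})$. So do its derivatives, and so does any compactly supported distribution. By (2), this disposes of $f_m$ outside the tubes
$$y:=X_i>2K,\qquad U:=u_+\le K,\qquad\text{where }u=X_{\setminus i}.$$

In a tube, $f_m=u^{m_{\setminus i}-1}e^{\phi(u)}y^{m_i-1}e^{\phi(y)-\phi(y+U)}$. Truncate (3) at $p=K$. The remainder again has $2N$ moments. Expand the test function in $u$ to order $K$, with error $O(\lambda^{m_i-K/2})$. Integrating over $u$ at fixed $U$ produces the factor $J$ in (6).

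Now deform the $U$-path $[0,K]$ so that it passes through $(1+\mathrm i)K$. The vertical part decays like $y^{m_i-K-1}$ and gives point terms. On the slanted part, extend the range $y>2K$ to $y>0$ by analytic continuation in the exponent. This adds a compactly supported distribution. The only possible pole on the path is a simple one at $U=0$. It requires $p\ge1$ and is cancelled by $g_p(0)=0$. ∎

**The whole table.** We replace the factors in (5) one at a time. This is allowed because pairing the translates of an admissible family with $f_m$, or with its replacement, gives $\lambda^{m_+}$ times an admissible family.

Laplace's method gives, locally uniformly in $z$,
$$\int_{a_+=\lambda}Z_z(a)\,\chi_1(a/\lambda)\,e^{h(a)-\lambda\log r}da\sim\sum_{l\ge0}W_l(z)\,\lambda^{z_+-(r+1)/2-l},\qquad W_l(z)=\frac{r^{-z_+}w_l(z)}{\prod_i\Gamma(z_i)},\tag{7}$$
with polynomials $w_l$.

Choose a table $\mathbf n$, an order $l$, and a tail or point term for each column. The convolution has index $z=z^0-\sum_jU_je_{i_j}$, where $z^0$ is real and the sum runs over the tails. We say that the variable $U_j$ belongs to row $i_j$. To this choice we attach the *term*
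$$\mathrm{const}\cdot\int_{U_+=T}W_l\Big(z^0-\sum_jU_je_{i_j}\Big)\prod_jq_j(U_j)\,dU,\tag{8}$$
with all $U_j$ on the segment $[0,T]$, and the exponent $\rho=z_+^0-\mathbf n_+-\frac{r-1}2-l$. Note that $-\rho$ is at least the sum of $l$ and of all the $p$ and $\gamma_+$ involved.

Let $G_\rho(T)$ be the sum of the terms with exponent $\rho$, and let $\hat\chi(w)=\int\chi(\tau)\tau^{w-1}d\tau$. For $K\ge N$ sufficiently large, (5) becomes
$$\sum_\rho\int_0^{(1+\mathrm i)K}\hat\chi(\rho-T)\,G_\rho(T)\,\lambda^{\rho-T}\,dT=O(\lambda^{-N}).$$
The sum is finite. Contributions with $\operatorname{Re}T\ge K$ or $l>K$ are absorbed in the error.

Apply $\int_1^\infty\lambda^{-w-1}(\cdot)\,d\lambda$. The right side becomes holomorphic for $\operatorname{Re}w>-N$. The left side becomes a sum of Cauchy integrals over the disjoint parallel segments $w=\rho-T$. Their jumps across these segments must vanish in that half-plane. Since $\hat\chi$ is entire and not zero,
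$$G_\rho\equiv0\qquad(\rho>-N).\tag{9}$$

## 6 Removing the Surplus Columns

The coefficients of the point terms are unknown. We eliminate them by taking residues, in an elementary version of Écalle's alien calculus [Eca81].

Each $q_j$ is integrable at $0$ and holomorphic for $\operatorname{Re}U>0$, apart from simple poles on the real axis. For $\omega>0$ we define an operation $R_\omega$ on terms. Choose a non-empty set of variables $U_j$ and a positive pole $\omega_j$ of each corresponding $q_j$, with $\sum\omega_j=\omega$. Freeze these variables at $\omega_j$, and replace their $q_j$ by $2\pi\mathrm i\operatorname{Res}_{\omega_j}q_j$. Integrate over the remaining variables, with sum $T$. Finally, add up over all choices.

If some row has no free variable, before or after such operations, then its $z_i$ is a non-positive integer and $W_l(z)=0$. We drop such terms. Every other term has at least $r$ free variables.

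**Lemma 5.** *If a finite sum $G$ of terms, possibly with frozen variables, vanishes identically, then so does $R_\omega G$ for each $\omega>0$.*

*Proof.* Rotate all variables by an angle that tends to $0$ from above or from below. Each $q_j$ tends to a distribution $q_j^\pm$ supported on $[0,\infty)$, and
$$q_j^-=q_j^++2\pi\mathrm i\sum_{\omega_j}(\operatorname{Res}_{\omega_j}q_j)\,\delta_{\omega_j}.$$
A term is formed by a tensor product, multiplication by an entire function, and push-forward under $U\mapsto U_+$, which is proper on the orthant. All three are continuous for distributions. The boundary values of $G$ therefore satisfy
$$G^-(T)=G^+(T)+\sum_{\omega>0}(R_\omega G)^+(T-\omega),$$
where the sum is locally finite. Here $G^\pm=0$. If $\omega$ were the least value with $R_\omega G\not\equiv0$, the identity would fail just to the right of $\omega$. ∎

Fix $\boldsymbol\omega=(\omega_1,\dots,\omega_{s-r})$ and apply $R_{\omega_1}\cdots R_{\omega_{s-r}}$ to (9). For $s=r$, apply nothing. A term survives only if

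- its table has $s$ columns, all of them tails,
- each operation freezes exactly one variable, and
- the $r$ remaining variables belong to different rows.

So all point terms disappear. The surviving terms with $\rho>-N$ are not affected by the truncation at $K$. As $N$ is arbitrary, their sum vanishes for every $\rho$.

By the symmetry of $P$, the $s!$ assignments of roles to columns contribute equally. We may thus assume that the free tail of column $i\le r$ lies in row $i$, and that column $r+j$ is frozen at $\omega_j$. The residue of $\Gamma(m_i-p-U)$ at $U=m_i-p+b$ is $-(-1)^b/b!$. Comparing (4) and (6), a column with parameter $m$ frozen at $\omega$ becomes, up to the factor $-2\pi\mathrm i$,
$$\sum_{\gamma}\frac{(-1)^{\gamma_+}}{\gamma!}\,A_\omega[Y^{m+\gamma-1}]\,Z_{-\gamma}=A_\omega[Y^{m-1}\delta_Y].\tag{10}$$
On the right, $\delta_Y$ stands for its formal Taylor series in $Y$.

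In each free tail, the Gamma function in (6) cancels against that in (7), leaving a polynomial. Write out the factors $J$ of the free tails as integrals over the $r(r-1)$ off-diagonal cells $u$ of the first $r$ columns. Our identities take the form
$$(r/e)^T\,J[Q_\rho,0](T)=0$$
with g-polynomials $Q_\rho(u)$. Permuting the variables does not change $J[\,\cdot\,,0]$. So Lemma 1(a) gives
$$\sum_\tau Q_\rho(\tau u)=0\quad\text{for all }\rho,\tag{11}$$
where $\tau$ runs over all permutations of the $r(r-1)$ cells.

## 7 Recovering the Positions of the Cells

Equation (11) averages over too many permutations. We separate them by considering all orders $\rho$ together.

**The generating series.** Split an $r\times s$ table $\pi$ into its diagonal $y_i=\pi_{ii}$, the other cells $x$ of the first $r$ columns, and the last $s-r$ columns $v$. For $i\le r$ put $\alpha_i=\pi_{i+}-y_i$ and $\beta_i=\pi_{+i}-y_i$, and let
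$$\Phi=\phi(y)-\phi(y+\alpha)-\phi(y+\beta).$$
For fixed $(x,v)$, consider $\Phi$ on $y_+=1-x_+-v_+$. Its critical points are given by
$$(y_i+\alpha_i)(y_i+\beta_i)=\zeta\,y_i\quad\text{for all }i\le r\text{ and some }\zeta.\tag{12}$$
For small $(x,v)$ there is a nondegenerate maximum near $y_i=1/r$. Its value $S(x,v)$ is analytic at $0$. With $\varepsilon=1/\lambda$, Laplace's method gives
$$\int\chi_1\,P\,e^{\lambda\Phi}\,dy\sim e^{\lambda S(x,v)}\,\varepsilon^{(r-1)/2}\sum_{p\ge0}D_p(x,v)\,\varepsilon^p.\tag{13}$$
Each $D_p$ is a finite sum of monomials times functions analytic at $0$. For each monomial of $P$, the expansion is uniform in small $(x,v)$ once the powers of $x$ and $v$ are factored out.

Differentiating at the maximum gives
$$\frac{\partial S}{\partial x_{ij}}=\log\frac{\zeta}{\pi_{i+}\pi_{+j}}-1,\qquad\frac{\partial S}{\partial v_{ij}}=\log\frac{y_i+\beta_i}{y_i}.$$
At $v=0$, equation (12) yields $\pi_{i+}=\zeta-\beta_i$, $\pi_{+j}=\zeta-\alpha_j$ and $r\zeta=1+x_+$, all up to $O(x^2)$. Hence $S(x,0)=\log r+(\log r-1)x_++S_*(x)$, where
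$$S_*(x)=r\sum_i\alpha_i\beta_i-\tfrac12x_+^2+O(x^3).\tag{14}$$
Also $\theta_i(x):=-\partial_{v_{ij}}S(x,0)$ is negative for positive $x$, and equals $-r\beta_i+O(x^2)$.

Let $Y$ be an $r\times(s-r)$ table and write $\theta\cdot Y=\sum_{ij}\theta_iY_{ij}$. Define formal series $\Xi$ and $\Psi_{\boldsymbol\omega}$ in real powers of $\varepsilon$ by
$$e^{(S(x,\varepsilon Y)-S(x,0))/\varepsilon}\sum_pD_p(x,\varepsilon Y)\,\varepsilon^p=e^{-\theta(x)\cdot Y}\,\Xi(x,Y,\varepsilon),$$
$$\Psi_{\boldsymbol\omega}(x,\varepsilon)=(A_{\omega_1}\otimes\dots\otimes A_{\omega_{s-r}})\big[e^{-\theta(x)\cdot Y}\,\Xi\big].$$
The coefficients of $\Xi$ are g-polynomials in $Y$. We claim that, up to a nonzero constant and a power of $\varepsilon$,
$$\sum_\rho Q_\rho(u)\,\varepsilon^{-\rho}=e^{S_*(\varepsilon u)/\varepsilon}\,\Psi_{\boldsymbol\omega}(\varepsilon u,\varepsilon).\tag{15}$$

To check this, let $X$ be the table with row sums $a$ and non-diagonal cells $(u,Y)$, and consider
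$$\sum_{\mathbf n}c_{\mathbf n}\lambda^{1-\mathbf n_+}\int_{a_+=\lambda}X^{\mathbf n-1}\,\chi_1(a/\lambda)\,e^{h(a)-\lambda\log r}\prod_{i\le r}e^{\phi(X_{ii})-\phi(X_{+i})}\,da,$$
summed over the monomials of $P$. Expand by (3), then in the shifts $a_i-X_{ii}$, then by (7), and apply the $A_{\omega_j}$ to the coefficients. By (6) and (10), this produces $(r\varepsilon/e)^{u_+}$ times the left side of (15), up to the stated factors. On the other hand, the substitution $X=\lambda\pi$ turns the expression into $\lambda^{r-rs-u_+}r^{-\lambda}$ times the integral (13) at $(x,v)=(\varepsilon u,\varepsilon Y)$. This produces $(r\varepsilon/e)^{u_+}$ times the right side.

**Separating the exponentials.** By (11) and (15), with $x=\varepsilon u$,
$$\sum_\tau e^{S_*(\tau x)/\varepsilon}\,\Psi_{\boldsymbol\omega}(\tau x,\varepsilon)=0.$$
Summands with different $S_*\circ\tau$ cannot cancel, by the classical argument for independence of exponentials. Indeed, sort the exponents of $x$ and $\varepsilon$ modulo $1$ and divide by a monomial. We obtain relations $\sum_je^{S_j/\varepsilon}\Psi_j=0$ with distinct $S_j=O(x^2)$ and $\Psi_j\in\mathbb R[[x,\varepsilon]]$. Take a shortest nontrivial relation of this kind, and apply $\varepsilon\partial$, where $\partial$ is the derivative in any cell of $x$. By minimality the new relation is proportional to the old one, so
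$$(\partial S_1-\partial S_2)\,\Psi_1\Psi_2=\varepsilon\,(\Psi_1\partial\Psi_2-\Psi_2\partial\Psi_1).$$
The lowest power of $\varepsilon$ gives $\partial S_1=\partial S_2$. Hence $S_1=S_2$, a contradiction.

**The permutations that preserve $S_*$.** Simultaneous permutations of rows and columns preserve $S_*$, and so does transposition. We show that these generate all such $\tau$. This is clear for $r=2$. For $r\ge3$ we follow Whitney's argument for line graphs [Whi32].

View the cells as arcs of the complete graph on $r$ vertices. By (14), $\tau$ preserves $\sum_i\alpha_i\beta_i$. In this quadratic form, opposite arcs have coefficient $2$, other consecutive arcs have coefficient $1$, and all remaining pairs have coefficient $0$. So $\tau$ induces a permutation of the undirected edges that preserves adjacency.

Three pairwise adjacent edges form a triangle or a star, and only a triangle can be oriented so that its arcs are pairwise consecutive. Hence stars go to stars, and the edge permutation comes from a vertex permutation. (For $r=3$ every edge permutation does.) After undoing it, $\tau$ fixes or reverses each arc. Reversing just one of two consecutive arcs on different edges makes them non-consecutive. So $\tau$ reverses all arcs or none.

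**Conclusion.** The series $\Psi_{\boldsymbol\omega}$ is invariant under simultaneous permutations, because $P$ and the $A_\omega$ are. We have thus shown
$$\Psi_{\boldsymbol\omega}(x,\varepsilon)+\Psi_{\boldsymbol\omega}(x^\top,\varepsilon)=0\qquad\text{for all }\boldsymbol\omega.\tag{16}$$
The coefficient of each power of $\varepsilon$ converges for small positive $x$, so we may evaluate at such $x$. If $s=r$ or $r=2$, the two summands are equal and $\Psi_{\boldsymbol\omega}=0$. For $s=r$ this says that all $D_p$ vanish.

Let $s>r$. Choose a small positive $x$ with distinct $\theta_i(x)$. If $r\ge3$, require also $M(\theta(x))>M(\theta(x^\top))$. To first order these two numbers are $r\max_i\beta_i$ and $r\max_i\alpha_i$. So we may put nearly all the mass of $x$ evenly into one column, and the suitable $x$ form a non-empty open set.

By Lemma 3, the map
$$Q\longmapsto\big(\omega\mapsto A_\omega[Qe^{-\theta(x)\cdot Y}]\big)$$
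is injective. For $r\ge3$ its image meets the image of the corresponding map for $x^\top$ only in $0$. Both properties pass to tensor powers. Hence (16) gives $\Xi(x,\cdot,\cdot)=0$, that is, $\sum_pD_p(x,\varepsilon Y)\varepsilon^p=0$. A monomial $v^\nu$ in $D_p$ contributes $Y^\nu\varepsilon^{p+\nu_+}$, so nothing can cancel. In all cases,
$$D_p(x,v)=0\quad\text{for all }p,\text{ on a non-empty open set of }(x,v).\tag{17}$$

## 8 Recovering the Diagonal

It remains to deduce from (17) that $P$ vanishes on the simplex.

If $r=s=2$, then $P$ and $\Phi$ are even in $y_1-y_2$ for fixed $x$. A lowest nonzero Taylor term $(y_1-y_2)^{2p}$ of $P$ would give $D_p\ne0$. So $P$ vanishes on an open set, and hence on the simplex.

From now on let $s\ge3$. We continue (17) analytically to critical points near a vertex of the simplex, where the integral (13) factorizes.

**Continuation.** Let $H$ be the Hessian determinant of $\Phi$ in $y_2,\dots,y_r$. By the stationary phase formula [Hör90, Thm. 7.7.5], $D_p=|H|^{-1/2}H^{-3p}N_p$. Here $N_p$ is a universal polynomial in the $y$-derivatives of $\Phi$ and $P$, linear in $P$. So $N_p$ is analytic on the open simplex. Up to nonzero constants, the same formula gives the expansion at any nondegenerate critical point.

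Let $\mathcal C$ be the set of positive unnormalized tables that satisfy (12) and have $y_i^2=\alpha_i\beta_i$ for at most one $i$. By the implicit function theorem, $\mathcal C$ is an analytic manifold. Equation (12) has two positive roots $y_i$ exactly when
$$\zeta>\zeta_i:=(\sqrt{\alpha_i}+\sqrt{\beta_i})^2,$$
and they merge at $\zeta=\zeta_i$. So $\mathcal C$ consists of $2^r$ sheets over the connected region $\{(x,v,\zeta):\zeta>\max_i\zeta_i\}$, together with the points where they meet.

Two sheets that differ only in the $i$-th root meet where $\zeta=\zeta_i>\zeta_l$ for all $l\ne i$. Such points exist. Take the non-diagonal cells of row $i$ equal to $1$ and all other non-diagonal cells tiny. Then $\zeta_i\approx s-1\ge2$ and $\zeta_l\approx1$.

Hence $\mathcal C$ is connected. By (17), $N_p(X/X_+)$ vanishes on an open subset of $\mathcal C$, and therefore on all of $\mathcal C$.

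**Near a vertex.** For $i,j\ge2$ put
$$\pi_{1j}=t\,\xi_{1j},\qquad\pi_{i1}=t\,\xi_{i1},\qquad\pi_{ij}=t^2\xi_{ij},\qquad\kappa_i=\xi_{i1}\xi_{1i},$$
and let $\pi_{11}$ carry the remaining mass. Expand the powers of $\pi_{11}$ binomially. Since $P$ does not vanish identically on the simplex, there is a $b$ such that
$$t^{-b}P\to P_0(\xi)=\sum_\nu c_\nu\xi^{\nu-1}\ne0\qquad(t\downarrow0),$$
with $P_0$ a g-polynomial. As a function of $\xi_{22},\dots,\xi_{rr}$, and up to an additive constant,
$$t^{-2}\Phi\to\sum_{i=2}^r\kappa_i\,\psi(\xi_{ii}/\kappa_i),\qquad\psi(y)=y\log y-y.$$
Both limits hold locally uniformly with all derivatives.

The limiting phase has a nondegenerate minimum at $\xi_{ii}=\kappa_i$. For small $t$ there is a nearby critical point of $\Phi$. It lies in $\mathcal C$, so all its expansion coefficients vanish. Rescaling the variables, the phase and the amplitude multiplies these coefficients by nonzero factors. In the limit, the Laplace expansion of $P_0$ therefore vanishes:
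$$\sum_\nu c_\nu\prod_{i\ne j}\xi_{ij}^{\nu_{ij}}\ \prod_{i=2}^r\kappa_i^{\nu_{ii}}\,\sigma_{\nu_{ii}}(\varepsilon/\kappa_i)=0.$$

Use $\kappa_i$ as a variable in place of $\xi_{i1}$. The coefficient of each power of $\varepsilon$ is a finite sum of monomials that vanishes identically. We may thus set $\varepsilon=1$ and read the identity as one of formal series in the $\kappa_i$.

By Lemma 2, the series $\kappa^{b'}\sigma_\mu(1/\kappa)$ with $b'\in\mathbb R$ and $\mu>0$ are linearly independent. Hence so are their products in the separate variables $\kappa_i$, multiplied by monomials in the other variables. Distinct $\nu$ give distinct products. So all $c_\nu$ vanish, contradicting $P_0\ne0$. This proves Theorem 2. ∎

## 9 Finitely Many Moments

*Proof of Theorem 3.* (a) Each moment of $I$ is holomorphic in $\mathbf n$ on $\{\operatorname{Re}n_{ij}>0\}$. The pairs $(\mathbf n,\mathbf m)$ with equal first $k$ moments form a decreasing sequence of complex analytic sets. Such a sequence is stationary on every compact set [Chi89, §5]. So for some $k$, equality of the first $k$ moments implies equality of all moments. These determine the distribution, since $I$ is bounded.

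(b) Take two $0/1$ tables with two ones in every row and column. As a bipartite graph, the first is a single cycle through all $2k+2$ rows. The second consists of two cycles through $k+1$ rows each. By Theorem 1 their posteriors differ.

Write $I$ as a signed sum of $\phi$ over cells, rows and columns, and expand $E[I^k]$. Each summand involves at most $k$ rows and $k$ columns. Merge all other rows into one, and likewise all other columns. The merged table is again Dirichlet. Since the margins of the counts are constant, its parameters depend only on the submatrix involved. It therefore suffices that each labeled pattern of size at most $k\times k$ occurs equally often in the two tables.

By inclusion–exclusion, these numbers are determined by the numbers of side-preserving homomorphisms from bipartite graphs with at most $k$ row vertices. The latter multiply over connected components. A connected graph of this kind cannot wind around a cycle with more than $k$ rows. So once the image of one vertex is chosen, in $2k+2$ ways, it has as many homomorphisms as into an infinite path. This count is the same for both tables. ∎

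We close with the range of validity. The theorems require positive parameters, so they do not cover Haldane's prior when there are empty cells. They are uniqueness statements for exact distributions. We have not obtained a stability estimate, an efficient reconstruction procedure, or an explicit $k$ in Theorem 3(a). The proof reads the table from an arbitrarily short piece of the upper tail, which for large samples typically carries very little probability. This is why the result is compatible with the good accuracy of the low-moment approximations in [Hut01, HZ05].
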